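\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb,geometry,enumitem,hyperref}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\na}{\nabla}
\newcommand{\W}{\mathcal W}
\newcommand{\Spec}{\mathrm{Spec}(\rho)}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CLS}{C_{\mathrm{LS}}}

\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{A Markus--Yamabe theorem for diffusions on $\R^2$.\\ Sharp dependence on the anisotropy of the noise.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a diffusion with constant diffusion matrix contracts a Euclidean distance, then the eigenvalues of the Jacobian matrix of its drift have uniformly negative real parts. We ask what this spectral condition gives by itself. For Lipschitz drifts in the plane, it implies exponential convergence to a unique invariant measure, for every diffusion matrix. It is equivalent to a logarithmic Sobolev inequality that holds uniformly over temperatures and constant external forces. For anisotropic noise, the constant in this inequality is at most exponential in the condition number of the diffusion matrix. This is sharp, because a strong noise in one direction can create metastable states. In dimension three, or in the plane without the Lipschitz bound, the process can be transient.
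\end{abstract}

\section{Introduction}

\subsection{Contraction and the spectrum of the drift}

Consider the diffusion on $\R^d$
\begin{equation}\label{eq:EDS}
\dd Z_t \ =\ b(Z_t)\dd t+\Sigma \dd W_t\,,
\end{equation}
with $W$ a standard Brownian motion and $\Sigma$ a constant matrix, and let $J_b$ be the Jacobian matrix of $b$. Monmarché \cite[Theorem 1]{Mon} proved that the Wasserstein distances built on a norm $\sqrt{z\cdot Mz}$ are contracted at rate $\rho$ if and only if $MJ_b(z)\leqslant-\rho M$ for all $z$, as quadratic forms. When $\rho>0$, there is then a unique invariant measure, and it satisfies a logarithmic Sobolev inequality, with constant $|\Sigma|^2/\rho$ if $M=I_d$ \cite[Proposition 3]{Mon}. Neither reversibility nor hypoellipticity is needed.

To apply this criterion one has to find $M$. As observed in \cite{Mon}, a necessary condition, in which $M$ does not appear, is:
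\begin{equation}
\text{for all $z\in\R^d$, all eigenvalues of $J_b(z)$ have real part at most $-\rho$.}\tag{$\Spec$}
\end{equation}
For gradient drifts this is the Bakry--Émery convexity condition, and for linear drifts it is the usual stability condition. In both cases it gives back a contraction. In general it does not, and we want to know which consequences of contraction it retains.

\subsection{A motivating example}

Take the Langevin drift $b(x,y)=(y,-U'(x)-y)$ on $\R^2$, where $U''$ is non-decreasing, equal to $1$ on $(-\infty,0]$ and to $9$ on $[1,\infty)$. All eigenvalues of $J_b$ have real part $-1/2$, but by \cite[Proposition 4]{Mon} no Euclidean norm is contracted. The two Jacobian matrices responsible for this are each taken on a half-plane, so there is no contraction at large distances either. The latter is the usual assumption for reflection couplings \cite{Eberle} and for logarithmic Sobolev inequalities with a non-explicit invariant measure \cite{MonWang}; see also \cite{Mon26} for Wasserstein estimates without global dissipativity.

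In this example one can still build a Lyapunov function from the energy. For a general drift satisfying $\Spec$, there is no obvious candidate.

\subsection{The Markus--Yamabe problem, with and without noise}

Without noise, the question is classical. Markus and Yamabe \cite{MY} conjectured that an equilibrium of $\dot z=b(z)$ attracts every orbit if the eigenvalues of $J_b$ have negative real parts everywhere. Following work of Olech \cite{Olech}, this was proved for $d=2$ by Feßler, Glutsyuk and Gutiérrez \cite{Fessler,Glutsyuk,Gutierrez}. It is false for $d\geqslant 4$ \cite{Barabanov,BernatLlibre} and for $d=3$ \cite{Cima}, where periodic orbits have recently been found \cite{CR}.

To our knowledge, the corresponding question for \eqref{eq:EDS} has not been studied. The deterministic theorem does not settle it. Indeed, $Z_t-\Sigma W_t$ solves a time-dependent equation, and for such equations the spectral condition is insufficient even in the linear planar case \cite{MY}. Moreover, additive noise can destabilise a planar system \cite{Scheutzow}. So, does $\Spec$ give an invariant measure, and is it unique when the noise is degenerate? Does it give functional inequalities? Is the convergence rate independent of $\Sigma$, as it is under contraction?

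\subsection{Main contributions and organization}

Our answers are the following.
\begin{itemize}
\item For Lipschitz drifts in the plane, the spectral condition is equivalent to a logarithmic Sobolev inequality, and to exponential convergence to equilibrium in $\W_2$, both uniform in the temperature and in an added constant force (Theorem~\ref{thm:equiv}).
\item It gives exponential convergence to a unique invariant measure for every $\Sigma$. If $\Sigma$ has condition number $\kappa$, the relaxation time is at most $e^{C\kappa}$, whatever the intensity of the noise (Theorem~\ref{thm:main}).
\item For an explicit drift the relaxation time can exceed $e^{c\kappa}$ (Theorem~\ref{thm:meta}).
\item With invertible $\Sigma$, the process can be transient if $d\geqslant3$, or if $d=2$ and $J_b$ is unbounded (Propositions~\ref{prop:d3} and~\ref{prop:unbounded}).
\end{itemize}
Section~\ref{sec:plane} contains the positive results. They rest on a formula for the gradient of a Lyapunov function, given in Section~\ref{sec:Lyap}. Section~\ref{sec:meta} is devoted to the metastable example and Section~\ref{sec:transient} to the transient ones.

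\subsection*{Notations}

The Euclidean norm and the associated operator norm are denoted by $|\cdot|$, the Wasserstein distances by $\W_p$ and the relative entropy by $\mathcal H(\cdot|\cdot)$. We write $(P_t)_{t\geqslant0}$ and $L$ for the semigroup and the generator of \eqref{eq:EDS}. In the plane, $z=(x,y)$, $z^\perp=(-y,x)$ and $z\wedge z'=z^\perp\cdot z'$.

Given a probability measure $\mu$, we set $\mathcal E(f)=\mu(|\na f|^2)$ and $\Ent(f)=\mu(f\ln f)-\mu(f)\ln\mu(f)$, and $\Var$ is the variance under $\mu$. We denote by $\CLS(\mu)$ the smallest constant such that $\Ent(f^2)\leqslant \CLS(\mu)\mathcal E(f)$ for all bounded Lipschitz $f$.

\section{The spectral condition for planar diffusions}\label{sec:plane}

We work in the framework of \cite{Mon}.

\begin{assu}\label{assu}
The drift $b$ is smooth, and its derivatives of every positive order are bounded. The matrix $\Sigma$ is constant, symmetric and positive semi-definite.
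\end{assu}

Set $K=\sup_z|J_b(z)|$. If $\Sigma$ is invertible, set $\kappa=|\Sigma||\Sigma^{-1}|$. Given an invariant probability measure $\mu$, let $\gamma$ be the largest number such that $\|P_t-\mu\|_{L^2(\mu)}\leqslant e^{-\gamma t}$ for all $t\geqslant0$. Since $\partial_t\Var(P_tf)=-\mu(|\Sigma\na P_tf|^2)$ and $2\Var\leqslant \CLS(\mu)\mathcal E$,
\begin{equation}\label{eq:gamma}
\gamma\ \geqslant\ \frac1{|\Sigma^{-1}|^2\CLS(\mu)}\,.
\end{equation}

\subsection{Main results}

For $v\in\R^d$ and $\sigma>0$, let $P^{v,\sigma}_t$ be the semigroup with drift $b+v$ and diffusion matrix $\sigma I_d$.

\begin{thm}\label{thm:equiv}
Under Assumption~\ref{assu}, if $d=2$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\Spec$ holds for some $\rho>0$.
\item There is $C>0$ such that, for all $v$ and $\sigma$, $P_t^{v,\sigma}$ has an invariant probability measure $\mu$ with $\CLS(\mu)\leqslant C\sigma^2$.
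\item There are $C,c>0$ such that, for all $v$ and $\sigma$, $P_t^{v,\sigma}$ has an invariant probability measure $\mu$ with a finite second moment such that, for all $t\geqslant0$ and all initial laws $\nu$,
\[\W_2(\nu P^{v,\sigma}_t,\mu)\ \leqslant\ Ce^{-ct}\,\W_2(\nu,\mu)\,.\]
\end{enumerate}
The implications $(ii)\Rightarrow(iii)\Rightarrow(i)$ hold in every dimension.
\end{thm}

The difficult implication is $(i)\Rightarrow(ii)$. It is contained in the next result.

\begin{thm}\label{thm:main}
Suppose that $d=2$ and that Assumption~\ref{assu} and $\Spec$ hold with $\rho>0$. Set $r=K/\rho$. Then $b$ has a unique zero $z_*$, and \eqref{eq:EDS} has a unique invariant probability measure $\mu$. Moreover:
\begin{enumerate}
\item For each $p\in[1,\infty)$ there are $C,c>0$, depending on $b,\Sigma,p$, such that
\[\forall z\in\R^2,\ t\geqslant0,\qquad \W_p(\delta_zP_t,\mu)\ \leqslant\ Ce^{-ct}(1+|z|)\,.\]
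\item If $\Sigma\neq0$, then $\displaystyle\int\exp\Big(\frac{\rho|z-z_*|^2}{132\,r^8|\Sigma|^2}\Big)\mu(\dd z)\leqslant2$.
\item If $\Sigma$ is invertible then, with a universal constant $C_0$,
\[\CLS(\mu)\ \leqslant\ \frac{|\Sigma|^2}{\rho}\,e^{C_0r^{12}\kappa}\qquad\text{and}\qquad \gamma\ \geqslant\ \rho\, e^{-C_0r^{12}\kappa}\,.\]
\end{enumerate}
\end{thm}

\noindent\textbf{Remarks:}
\begin{itemize}
\item Compared with the contraction characterised in \cite{Mon}, $(iii)$ allows a prefactor and only measures the distance to equilibrium. In the plane, this weakening amounts to replacing quadratic forms by eigenvalues.
\item Contraction at large distances does not imply the third point, even with a constant depending on $b$. A double well in the variable $y$, with $\Sigma=\mathrm{diag}(1,1/\kappa)$, has the Arrhenius relaxation time $e^{c\kappa^2}$.
\item The power of $\kappa$ is optimal, by Theorem~\ref{thm:meta}. We have not optimised the powers of $r$. We do not know whether $\CLS(\mu)$ is always finite when $\Sigma$ has rank one.
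\end{itemize}

Until the end of Section~\ref{sec:LSI} we work under the hypotheses of Theorem~\ref{thm:main}. After rescaling time and space, $K=1$, $\rho=1/r$ and $|\Sigma|\in\{0,1\}$. The spectral condition gives $\mathrm{div}\,b\leqslant-2/r$ and $\det J_b\geqslant r^{-2}$, so that $|J_b^{-1}|=|J_b|/\det J_b\leqslant r^2$. By Hadamard's global inversion theorem, $b$ is a diffeomorphism of $\R^2$, and
\begin{equation}\label{eq:bilip}
r^{-2}|z-z'|\ \leqslant\ |b(z)-b(z')|\ \leqslant\ |z-z'|\,.
\end{equation}
We translate its unique zero to the origin.

\subsection{A Lyapunov function}\label{sec:Lyap}

Let $\phi_t$ be the flow of $b$, and
\[V(z)\ =\ \int_0^\infty|b(\phi_t(z))|^2\dd t\ \in[0,\infty]\,.\]
Such integrals are standard in converse Lyapunov theory, where their gradient is estimated through $D\phi_t$. Here we have no good bound on $D\phi_t$. It turns out that, in the plane, only its determinant is needed. The use of area contraction in the Markus--Yamabe problem goes back to \cite{Olech}.

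\begin{prop}\label{prop:V}
The function $V$ is finite and $\mathcal C^1$, and $\na V=-b+\beta\, b^\perp$ for a function $\beta$ with $|\beta|\leqslant r$. Moreover,
\begin{equation}\label{eq:V}
b\cdot\na V=-|b|^2\,,\qquad|\na V|\leqslant2r|b|\,,\qquad \tfrac12|b|^2\leqslant V\leqslant r^3|b|^2\,.
\end{equation}
\end{prop}

\begin{proof}
For $z,\xi\in\R^2$, write $b_t=b(\phi_t(z))$, $\xi_t=D\phi_t(z)\xi$ and $J_t=J_b(\phi_t(z))$. Both $b_t$ and $\xi_t$ solve $\dot u=J_tu$, so Liouville's formula gives
\[b_t\wedge\xi_t\ =\ \det D\phi_t(z)\ b(z)\wedge\xi\,,\qquad 0<\det D\phi_t(z)\leqslant e^{-2t/r}\,.\]
Let $\omega=\partial_yb_1-\partial_xb_2$, so that $|\omega|\leqslant2$. The derivative of $|b_t|^2$ with respect to $z$ in the direction $\xi$ is
\[2b_t\cdot J_t\xi_t\ =\ \partial_t(b_t\cdot\xi_t)+b_t\cdot(J_t-J_t^T)\xi_t\ =\ \partial_t(b_t\cdot\xi_t)+\omega(\phi_t(z))\,b_t\wedge\xi_t\,.\]
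Hence
\begin{equation}\label{eq:gradT}
\xi\cdot\na\int_0^T|b_t|^2\dd t\ =\ b_T\cdot\xi_T-b(z)\cdot\xi+\big(b(z)\wedge\xi\big)\int_0^T\omega(\phi_t(z))\det D\phi_t(z)\,\dd t\,.
\end{equation}
As $T\to\infty$, the last integral converges uniformly to a function $\beta$ with $|\beta|\leqslant r$.

The matrix $J_b(0)$ being stable, the flow contracts some Euclidean norm on a small ball of that norm centred at $0$. The basin of attraction $\mathcal B$ of $0$ is therefore open, and each of its compact subsets enters this ball in finite time. Thus $b_T$ and $\xi_T$ vanish exponentially fast, locally uniformly in $z\in\mathcal B$. By \eqref{eq:gradT}, $V$ is $\mathcal C^1$ on $\mathcal B$ with $\na V=-b+\beta b^\perp$. This gives the first two relations of \eqref{eq:V} on $\mathcal B$, as $r\geqslant1$.

Let $R_*>0$ be the supremum of the $R$ such that $\{|b|\leqslant R\}\subset\mathcal B$. If $|b(z)|<R_*$, the path $s\mapsto b^{-1}(sb(z))$, $s\in[0,1]$, joins $0$ to $z$ in $\mathcal B$ with speed at most $r^2|b(z)|$. So
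\[V(z)\ \leqslant\ \int_0^1 2rs|b(z)|\;r^2|b(z)|\,\dd s\ =\ r^3|b(z)|^2\,.\]
Suppose $R_*<\infty$. By Fatou's lemma, $V$ is finite on the compact set $\{|b|\leqslant R_*\}$. Every orbit starting there comes arbitrarily close to $0$, so this set lies in the open set $\mathcal B$, which contradicts the definition of $R_*$. Hence $R_*=\infty$ and $\mathcal B=\R^2$. Finally, $|b_t|\geqslant e^{-t}|b(z)|$ gives the lower bound on $V$.
\end{proof}

We now add the noise, using the usual device of subtracting an Ornstein--Uhlenbeck process. Let $\dd N_t=-N_t\dd t+\dd W_t$ with $N_0=0$, and set
\[\lambda=\frac1{2r^3}\,,\qquad a_t=4r^7e^{-\lambda t}\,,\qquad q=66r^9\,,\qquad Q_t=2|N_t|^2+32r^6\int_0^te^{-\lambda(t-s)}|N_s|^2\dd s\,.\]

\begin{lem}\label{lem:path}
Almost surely, every solution of \eqref{eq:EDS} driven by $W$ satisfies
\begin{equation}\label{eq:path}
\forall t\geqslant0,\qquad|Z_t|^2\ \leqslant\ a_t|Z_0|^2+|\Sigma|^2Q_t\,.
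\end{equation}
Moreover, for all $t\geqslant0$ and $\delta>0$,
\begin{equation}\label{eq:Q}
\E Q_t\leqslant q\,,\qquad\E e^{Q_t/(2q)}\leqslant2\,,\qquad\PP(Q_t\leqslant\delta)\geqslant\tfrac14e^{-1056\,r^{12}/\delta}\,.
\end{equation}
\end{lem}

\begin{proof}
The process $\zeta=Z-\Sigma N$ is $\mathcal C^1$, with $|\dot\zeta-b(\zeta)|\leqslant2|\Sigma N|$. By \eqref{eq:V},
\[\partial_tV(\zeta)\ \leqslant\ -|b(\zeta)|^2+4r|b(\zeta)||\Sigma N|\ \leqslant\ -\lambda V(\zeta)+8r^2|\Sigma N|^2\,.\]
By \eqref{eq:bilip} and \eqref{eq:V}, $V(Z_0)\leqslant r^3|Z_0|^2$ and $|Z|^2\leqslant4r^4V(\zeta)+2|\Sigma N|^2$. This proves \eqref{eq:path}.

The variable $Q_t$ is the integral of $s\mapsto|N_s|^2$ against a measure of mass at most $q$. The two coordinates of $N_s$ are independent centred Gaussian variables with variance at most $1/2$, so $\E|N_s|^2\leqslant1$ and $\E e^{|N_s|^2/2}\leqslant2$. With Jensen's inequality, this gives the first two bounds of \eqref{eq:Q}.

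For the third, let $\theta_s=(4q/\delta)e^{-\lambda(t-s)/2}$, and let $\tilde\PP$ be the law under which $N$ has drift $-(1+\theta_s)N_s$ on $[0,t]$. Then $n_s=\tilde\E|N_s|^2$ solves $n'=2-2(1+\theta)n$ with $n_0=0$. Thus $(\theta n)'\leqslant2\theta(1-\theta n)$, and $\theta n\leqslant1$. It follows that
\[\tilde\E Q_t\leqslant\frac{\delta}{4q}\Big(2+\frac{64r^6}\lambda\Big)\leqslant\frac\delta2\,,\qquad\mathcal H(\tilde\PP|\PP)=\frac12\int_0^t\theta_s^2n_s\dd s\leqslant\frac{4q}{\lambda\delta}=\frac{528\,r^{12}}\delta\,.\]
The event $A=\{Q_t\leqslant\delta\}$ has $\tilde\PP(A)\geqslant1/2$, and we conclude with the inequality $\tilde\PP(A)\ln(1/\PP(A))\leqslant\mathcal H(\tilde\PP|\PP)+\ln2$.
\end{proof}

\subsection{Convergence without hypoellipticity}

With a noise of rank one there are two possibilities. Either the drift transmits the noise to the second coordinate, and Harris' theorem applies, or it does not, and then the spectral condition forces this coordinate to vanish.

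\begin{proof}[Proof of Theorem~\ref{thm:main}, except for point 3]
If $\Sigma=0$, everything follows from \eqref{eq:path}. So let $|\Sigma|=1$. If $\Sigma$ has rank one, we rotate the coordinates so that $\Sigma=\mathrm{diag}(1,0)$. Let $\Delta=\R\times\{0\}$.

\medskip
\noindent\textbf{First case: $\Sigma$ has rank one and $b_2=0$ on $\Delta$.} On $\Delta$ the matrix $J_b$ is triangular, so $\partial_xb_1\leqslant-\rho$ and $\partial_yb_2\leqslant-\rho$ there. In particular $b(\Delta)=\Delta$, and \eqref{eq:bilip} gives
\[|b_2(x,y)|\ =\ \mathrm{dist}\big(b(x,y),b(\Delta)\big)\ \geqslant\ r^{-2}|y|\,.\]
Thus $b_2$ has a constant sign on each side of $\Delta$, which is that of $-y$. For the solution $(X,Y)$ started at $(x,y)$, we get $|Y_t|\leqslant e^{-t/r^2}|y|$.

The line $\Delta$ is invariant and the diffusion on it is contractive. By \cite[Proposition 3]{Mon}, it has an invariant law $\mu$ with moments of all orders. Let $(X',0)$ be the solution started from $\mu$ with the same Brownian motion. Then $\partial_t|X-X'|\leqslant-\rho|X-X'|+|Y|$ for almost all $t$, so that
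\[|X_t-X'_t|\ \leqslant\ e^{-t/r^2}\big(|x-X'_0|+t|y|\big)\,.\]
This gives point 1, and thus the uniqueness of $\mu$.

\medskip
\noindent\textbf{Second case: $\Sigma$ is invertible, or has rank one with $b_2\not\equiv0$ on $\Delta$.} We first show that there is a non-zero measure $m$ such that
\begin{equation}\label{eq:Doeblin}
\delta_zP_1\geqslant m\qquad\text{for all $z$ in a neighbourhood of }0\,.
\end{equation}
For a continuous path $w:[0,1]\to\R^2$ with $w_0=0$, let $\Phi(z,w)$ be the value at time $1$ of the solution of $z_t=z+\int_0^tb(z_s)\dd s+\Sigma w_t$. The map $\Phi$ is $\mathcal C^1$. If $\Sigma$ is invertible, take $\bar w=0$. Otherwise, as $b_2(0)=0$, there is $x_0$ with $\partial_xb_2(x_0,0)\neq0$. Take then a smooth $\bar w$ that moves along the segment from $0$ to $(x_0,0)$ so quickly that the solution started at $0$ visits $\{\partial_xb_2\neq0\}$. In both cases, call $\bar z$ the solution associated with $(0,\bar w)$.

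For smooth $h$ with $h_0=0$, and $\ell\in\R^2$,
\[\ell\cdot D_w\Phi(0,\bar w)h=\int_0^1\Sigma\ell_s\cdot\dot h_s\,\dd s\,,\qquad\text{where }\dot\ell_s=-J_b(\bar z_s)^T\ell_s\,,\quad\ell_1=\ell\,.\]
Suppose that this vanishes for all $h$, so that $\Sigma\ell_s\equiv0$. If $\Sigma$ is invertible, $\ell=0$. Otherwise $\ell_s=(0,k_s)$, and the equation gives $\partial_xb_2(\bar z_s)k_s\equiv0$. Then $\ell_s=0$ for some $s$, and again $\ell=0$. So there are smooth $h^1,h^2$, orthonormal in the Cameron--Martin space, whose images by $D_w\Phi(0,\bar w)$ form a basis of $\R^2$.

Decompose each path as $w=g_1h^1+g_2h^2+w'$ with $g_i=\int_0^1\dot h^i\cdot\dd w$. This decomposition is continuous in $w$, by integration by parts. Under the Wiener measure, $g$ is a standard Gaussian vector independent of $w'$, and every neighbourhood of $\bar w'$ has positive probability. By the inverse function theorem, for all $(z,w')$ near $(0,\bar w')$, the map $g\mapsto\Phi(z,w)$ is a diffeomorphism, with uniformly bounded Jacobian, from a fixed ball around $\bar g$ onto a set containing a fixed ball $D$. Integrating first in $g$ gives \eqref{eq:Doeblin}, with $m$ a multiple of the Lebesgue measure on $D$.

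By Lemma~\ref{lem:path} and \eqref{eq:Doeblin}, for $T$ large enough, the function $F(z)=|z|^2$ satisfies $P_TF\leqslant F/2+q$, and the measures $\delta_zP_T$ with $F(z)\leqslant5q$ dominate a common non-zero measure. These are the hypotheses of Harris' theorem \cite[Theorem 1.2]{HM}. Hence $P_T$ has a unique invariant law $\mu$, which is invariant for all $P_t$ by uniqueness, and
\[\|\delta_zP_t-\mu\|_{TV}\ \leqslant\ \min\big(2,\,Ce^{-ct}(1+|z|)^2\big)\,.\]
By Lemma~\ref{lem:path}, $\mu$ has moments of all orders. We use $\W_p^p(\nu,\mu)\leqslant2^{p-1}\int|z|^p\dd|\nu-\mu|$ \cite[Theorem 6.15]{Villani}, the Cauchy--Schwarz inequality and \eqref{eq:path} to get
\[\W_p(\delta_zP_t,\mu)\ \leqslant\ C_p\|\delta_zP_t-\mu\|_{TV}^{1/(2p)}\big(1+e^{-\lambda t/2}|z|\big)\,,\]
which implies point 1.

\medskip
In both cases $\delta_0P_t\to\mu$ weakly, so Lemma~\ref{lem:path} yields
\begin{equation}\label{eq:tails}
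\mu(|z|^2)\leqslant q\,,\qquad\mu\big(e^{|z|^2/(2q)}\big)\leqslant2\,.
\end{equation}
Undoing the scaling gives point 2.
\end{proof}

\subsection{The logarithmic Sobolev inequality}\label{sec:LSI}

The general scheme is known. A Harnack inequality gives a defective logarithmic Sobolev inequality, as in Wang \cite{Wang97} and, out of equilibrium, \cite{MonWang}. The defect is then removed with a weak Poincaré inequality, as in \cite{Aida,RW}.

The exponent $\kappa$ comes from the following balance. Merging two copies of the process from distance $\sqrt\delta$ by a change of measure costs $e^{C\kappa^2\delta}$. By Lemma~\ref{lem:path}, the noise is quiet enough to bring both within that distance of the origin with probability at least $e^{-C/\delta}$. We will take $\delta=1/\kappa$.

We first recall two known lemmas, valid in any dimension and for any $K$. The first is due to Wang \cite{Wang97}, with the proof of \cite{ATW}. For the second, see \cite{Wang17}.

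\begin{lem}\label{lem:Harnack}
Under Assumption~\ref{assu}, let $\Sigma$ be invertible and $\Lambda=(1+K)^2|\Sigma^{-1}|^2$. For $p\geqslant2$,
\begin{equation}\label{eq:Harnack}
|P_1f(z)|^p\leqslant e^{\Lambda|z-z'|^2}P_1|f|^p(z')\,,\qquad\mathcal H(\delta_zP_1|\delta_{z'}P_1)\leqslant\Lambda|z-z'|^2\,.
\end{equation}
If $\mu$ is an invariant probability measure, then
\begin{equation}\label{eq:Harnackmu}
|P_1f(z)|^p\ \leqslant\ \mu(|f|^p)\exp\Big(\Lambda\int|z-z'|^2\mu(\dd z')\Big)\,.
\end{equation}
\end{lem}

\begin{proof}
Let $Z$ start at $z'$. The process $Z_s+(1-s)(z-z')$ goes from $z$ to $Z_1$, and solves \eqref{eq:EDS} with $\dd W_s$ replaced by $\dd W_s+h_s\dd s$, where $h$ is adapted and $|h_s|^2\leqslant\Lambda|z-z'|^2$. So $P_1f(z)=\E(Df(Z_1))$, with $D$ the Girsanov density. With $p'=p/(p-1)\leqslant2$, we have $(\E D^{p'})^{p-1}\leqslant e^{p'\Lambda|z-z'|^2/2}$ and $\E(D\ln D)\leqslant\Lambda|z-z'|^2/2$. Together with Hölder's inequality, this gives \eqref{eq:Harnack}. For \eqref{eq:Harnackmu}, divide by the exponential, integrate in $z'$ and use Jensen's inequality.
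\end{proof}

\begin{lem}\label{lem:ent}
Let $P$ be a Markov operator preserving $\mu$, with adjoint $P^*$. If $\|P\|_{L^s(\mu)\to L^{s'}(\mu)}\leqslant A$ with $1<s<s'<\infty$, then every probability density $f$ with respect to $\mu$ satisfies
\[\Ent(P^*f)\ \leqslant\ \frac s{s'}\Ent(f)+s\ln A\,.\]
\end{lem}

\begin{proof}
By approximation, we may assume that $\ln f$ is bounded. Let $u=P^*f$. By the variational formula for the entropy and Jensen's inequality,
\[\frac{s'}s\Ent(u)\ =\ \mu\big(f\,s'P\ln u^{1/s}\big)\ \leqslant\ \Ent(f)+\ln\mu\big((Pu^{1/s})^{s'}\big)\ \leqslant\ \Ent(f)+s'\ln A\,.\qedhere\]
\end{proof}

\begin{proof}[Proof of point 3 of Theorem~\ref{thm:main}]
With our normalisation, $\Lambda=4\kappa^2$. Set $p=16q\kappa^2$ and $R^2=26pq$. Define $t$ by $a_tR^2=1/\kappa$, and let $T=t+1$. Note that $a_t\leqslant1/(2p)$.

Since $J_b\leqslant I_2$, the local inequality of \cite[Proposition 2]{Mon}, applied with rate $-1$, reads
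\begin{equation}\label{eq:local}
\forall z\in\R^2,\qquad\CLS(\delta_zP_T)\ \leqslant\ C_T:=e^{2T}-1\,.
\end{equation}
These measures and $\mu$ have densities, so gradients of Lipschitz functions may be understood almost everywhere.

\medskip
\noindent\textbf{Step 1: a defective inequality.} If $\mu(|f|^p)\leqslant1$, then \eqref{eq:Harnackmu} and \eqref{eq:tails} give $|P_1f(z)|\leqslant e^{(|z|^2+q)/(2q)}$. By Lemma~\ref{lem:path}, $|P_Tf(z)|\leqslant2e^{1/2}e^{a_t|z|^2/(2q)}$. Using \eqref{eq:tails} again,
\[\|P_T\|_{L^p(\mu)\to L^{2p}(\mu)}\ \leqslant\ 2e^{1/2}\,2^{1/(2p)}\ \leqslant\ 4\,.\]
Apply Lemma~\ref{lem:ent} to $P_T^*$, with $s=2p/(2p-1)$ and $s'=p/(p-1)$, so that $1-s/s'=1/(2p-1)$. For a probability density $f$, integrating \eqref{eq:local} against $\mu$ gives
\[\Ent(f)\ \leqslant\ C_T\mathcal E(\sqrt f)+\Ent(P_Tf)\ \leqslant\ C_T\mathcal E(\sqrt f)+\frac s{s'}\Ent(f)+s\ln4\,.\]
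Hence, for all bounded Lipschitz $g$,
\begin{equation}\label{eq:defective}
\Ent(g^2)\ \leqslant\ 2pC_T\mathcal E(g)+2p\ln(4)\,\mu(g^2)\,.
\end{equation}

\noindent\textbf{Step 2: overlap of the transition kernels.} Let $Z,Z'$ be solutions driven by the same Brownian motion, started at $z,z'$ with $|z|,|z'|\leqslant R$. On $\{Q_t\leqslant1/\kappa\}$, \eqref{eq:path} gives $|Z_t-Z'_t|^2\leqslant8/\kappa$. On this event, for every Borel set $A$, \eqref{eq:Harnack} with exponent $2$ shows that $P_1(Z_t,A)\geqslant1/2$ implies $P_1(Z'_t,A)\geqslant e^{-32\kappa}/4$. So $P_1(Z_t,A^c)+P_1(Z_t',A)\geqslant e^{-32\kappa}/4$ there, and by \eqref{eq:Q},
\[P_T(z,A^c)+P_T(z',A)\ \geqslant\ \alpha:=\tfrac1{16}e^{-1088\,r^{12}\kappa}\,.\]
In other words, the measure $\min(\delta_zP_T,\delta_{z'}P_T)$ has mass at least $\alpha$.

\medskip
\noindent\textbf{Step 3: a weak Poincaré inequality.} Let $f$ be Lipschitz with $0\leqslant f\leqslant M$, and let $S=P_T(f^2)-(P_Tf)^2$. By \eqref{eq:local}, $\mu(S)\leqslant C_T\mathcal E(f)/2$. Integrate the inequality
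\[|P_Tf(z)-P_Tf(z')|^2\ \leqslant\ 2|f-P_Tf(z)|^2+2|f-P_Tf(z')|^2\]
against the measure of Step 2. This bounds its left-hand side by $2(S(z)+S(z'))/\alpha$ when $|z|,|z'|\leqslant R$. Moreover, $\mu(|z|>R)\leqslant2e^{-13p}$ by \eqref{eq:tails}. Therefore
\begin{equation}\label{eq:weak}
\Var(f)\ =\ \mu(S)+\Var(P_Tf)\ \leqslant\ \frac{3C_T}{2\alpha}\mathcal E(f)+2e^{-13p}M^2\,.
\end{equation}

\noindent\textbf{Step 4: removing the defect.} Let $g\geqslant0$ be bounded and Lipschitz, with $\mu(g^2)=1$ and $\mu(g=0)\geqslant1/2$, and take $M=e^{6p}$. By \eqref{eq:defective} and \eqref{eq:weak},
\begin{align*}
\mu(g^2\mathbf 1_{g>M})\ &\leqslant\ \frac{\Ent(g^2)+1}{12p}\ \leqslant\ \frac{C_T}6\mathcal E(g)+\frac14\,,\\
\mu\big(\min(g,M)^2\big)\ &\leqslant\ 2\Var\big(\min(g,M)\big)\ \leqslant\ \frac{3C_T}\alpha\mathcal E(g)+\frac14\,.
\end{align*}
The left-hand sides add up to at least $1$, so $\mu(g^2)\leqslant7C_T\mathcal E(g)/\alpha$. Applying this to the positive and negative parts of $f$ minus a median gives $\Var(f)\leqslant7C_T\mathcal E(f)/\alpha$.

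Rothaus' inequality $\Ent(f^2)\leqslant\Ent((f-\mu f)^2)+2\Var(f)$ \cite[Lemma 5.1.4]{BGL} and \eqref{eq:defective} now yield $\CLS(\mu)\leqslant20pC_T/\alpha$. Since $p=1056r^9\kappa^2$ and $T$ is at most a universal multiple of $r^3\ln(2r\kappa)$, this is at most $e^{C_0r^{12}\kappa}$. It remains to undo the scaling and to use \eqref{eq:gamma}, increasing $C_0$ if necessary.
\end{proof}

\subsection{Proof of the equivalences}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
\textbf{Implication $(i)\Rightarrow(ii)$.} The drift $b+v$ has the same Jacobian matrix as $b$. Apply Theorem~\ref{thm:main} with $\kappa=1$.

\medskip
\noindent\textbf{Implication $(ii)\Rightarrow(iii)$.} Write $P_t=P_t^{v,\sigma}$. By Gross' theorem \cite[Theorem 5.2.3]{BGL}, $P_t$ has norm $1$ from $L^2(\mu)$ to $L^{s}(\mu)$ for $s=1+e^{2t/C}$. Reversibility is not needed for this, since the proof only uses $\mu(u^{s-1}Lu)=-\frac{s-1}2\sigma^2\mu(u^{s-2}|\na u|^2)$, which follows from invariance. By the Otto--Villani theorem \cite{OV,BoGL}, $\mu$ has a finite second moment and $\W_2^2(\cdot,\mu)\leqslant\CLS(\mu)\mathcal H(\cdot|\mu)$. With Lemma~\ref{lem:ent}, then \eqref{eq:Harnack} and the joint convexity of $\mathcal H$, we get
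\[\W_2^2(\nu P_{t+1},\mu)\ \leqslant\ 2C\sigma^2e^{-2t/C}\mathcal H(\nu P_1|\mu)\ \leqslant\ 2C(1+K)^2e^{-2t/C}\W_2^2(\nu,\mu)\,.\]
For $t\leqslant1$, the parallel coupling gives $\W_2(\nu P_t,\mu)\leqslant e^K\W_2(\nu,\mu)$.

\medskip
\noindent\textbf{Implication $(iii)\Rightarrow(i)$.} Fix $z_0$, take $v=-b(z_0)$, and let $\psi_t$ be the flow of $b+v$. Let $\mu_\sigma$ be the measure given by $(iii)$. By Grönwall's lemma, $\W_2(\delta_zP_t^{v,\sigma},\delta_{\psi_t(z)})=O(\sigma)$ for fixed $t$. Taking $z=z_0$ and $t$ with $Ce^{-ct}\leqslant1/2$, we get
\[\W_2(\delta_{z_0},\mu_\sigma)\ \leqslant\ O(\sigma)+\tfrac12\W_2(\delta_{z_0},\mu_\sigma)\,,\]
so $\mu_\sigma\to\delta_{z_0}$ in $\W_2$ as $\sigma\to0$. In this limit $(iii)$ gives $|\psi_t(z)-z_0|\leqslant Ce^{-ct}|z-z_0|$ for all $z$ and $t$. Differentiating at $z_0$ yields $|e^{tJ_b(z_0)}|\leqslant Ce^{-ct}$, which proves $\mathrm{Spec}(c)$.
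\end{proof}

\section{Metastability created by the noise}\label{sec:meta}

Consider the drift
\begin{equation}\label{eq:example}
b(x,y)\ =\ -\begin{pmatrix}u\\ y/10+\sin u\end{pmatrix}\,,\qquad u=x-\tfrac12\cos x\sin y\,.
\end{equation}
Its Jacobian matrix is periodic in both variables, with
\[\det J_b=\frac{\partial_xu}{10}\geqslant\frac1{20}\,,\qquad-\mathrm{div}\,b=\frac{11}{10}+\frac{\sin x\sin y-\cos u\cos x\cos y}2\geqslant\frac35\,.\]
So Assumption~\ref{assu} holds and, by compactness, so does $\Spec$ for some $\rho>0$. All deterministic orbits converge exponentially fast to the origin. However, a strong noise on $x$ replaces $b_2$ by its average in $x$, and this average has several stable zeros.

\begin{thm}\label{thm:meta}
Let $b$ be given by \eqref{eq:example} and $\Sigma=\mathrm{diag}(\sigma,\tau)$. There are $c,\sigma_0>0$ and $z_0\in\R^2$ such that the following holds for all $\sigma\geqslant\sigma_0$.
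\begin{enumerate}
\item If $0\leqslant\tau\leqslant1/\sigma$, then $\W_1(\delta_{z_0}P_t,\mu)\geqslant1/2$ for all $t\leqslant e^{c\sigma^2}$.
\item If $\tau=1/\sigma$, so that $\kappa=\sigma^2$, then $\CLS(\mu)\geqslant|\Sigma|^2e^{c\kappa}$ and $\gamma\leqslant e^{-c\kappa}$.
\end{enumerate}
\end{thm}

\noindent\textbf{Remarks:}
\begin{itemize}
\item Fix a sufficiently large bound on $r$. By Theorems~\ref{thm:main} and~\ref{thm:meta}, the worst value of $\ln(\rho\CLS(\mu)/|\Sigma|^2)$ is of order exactly $\kappa$ as $\kappa\to\infty$, and so is that of $\ln(\rho/\gamma)$.
\item In the second point, the change of variable $z\leftarrow\Sigma^{-1}z$ makes the noise isotropic. It preserves $\gamma$ and the eigenvalues of $J_b$, and multiplies $K$ by at most $\kappa$. So even for $\Sigma=I_2$ there is no lower bound on $\gamma$ in terms of $\rho$ alone, and the dependence on $r$ in Theorem~\ref{thm:main} has to be at least exponential.
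\end{itemize}

\begin{proof}
\textbf{The averaged drift.} Expanding $\sin u$ and dropping the term that is odd in $x$,
\[\bar b(y):=\frac1{2\pi}\int_{-\pi}^{\pi}b_2(x,y)\dd x=-\frac y{10}+j\Big(\frac{\sin y}2\Big)\,,\qquad j(a)=\frac1{2\pi}\int_{-\pi}^\pi\cos x\,\sin(a\cos x)\dd x\,.\]
On $[0,1/2]$ we have $j'>0$ and $j(a)\geqslant a/2-a^3/16$. Hence $\bar b(\pi/2)>0>\bar b(\pi)$, and $\bar b'\leqslant-1/10$ on $[\pi/2,\pi]$. On this interval, $\bar b(y)=-k(y)(y-y_0)$ for some $y_0\in(\pi/2,\pi)$ and a bounded function $k\geqslant1/10$. Set $z_0=(0,y_0)$ and $\mathcal D=\R\times(\pi/2,\pi)$.

\medskip
\noindent\textbf{The exit time from $\mathcal D$.} We use a corrector, as in the perturbed test function method \cite{PSV}. The function $\bar b-b_2$ is periodic in both variables with zero mean in $x$. So there is a smooth $\chi$, periodic in both variables, with $\frac12\partial_x^2\chi=\bar b-b_2$. Set
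\[\xi=\frac x\sigma\,,\qquad\eta=\sigma(y-y_0)+\frac{\chi(x,y)}\sigma\,.\]
From now on, constants do not depend on $\sigma\geqslant1$ or $\tau\leqslant1/\sigma$. On $\mathcal D$, we have $|\Sigma\na\xi|=1$, $|\Sigma\na\eta|=O(1)$, $|L\xi+\xi|\leqslant1/2$ and
\[L\eta\ =\ \sigma\bar b(y)+\frac1\sigma\Big(b\cdot\na\chi+\frac{\tau^2}2\partial_y^2\chi\Big)\ =\ -k(y)\eta+O(1+|\xi|)\,.\]
Thus $G=\eta^2+A\xi^2$ satisfies, on $\mathcal D$ and with $C_1$ independent of $A$,
\[LG\ \leqslant\ -\frac{\eta^2}5+C_1|\eta|(1+|\xi|)+C_1+A\big(1+|\xi|-2\xi^2\big)\,.\]
Choosing $A=5C_1^2$, we get $LG\leqslant C_2-G/10$ and $|\Sigma\na G|^2\leqslant C_2G$ for some $C_2$. With $\theta=1/(10C_2)$,
\[Le^{\theta G}\ \leqslant\ \theta e^{\theta G}(C_2-G/20)\ \leqslant\ C_3\qquad\text{on }\mathcal D\,.\]
Now $G(z_0)=O(1)$, while $G\geqslant c_1\sigma^2$ on $\partial\mathcal D$ for large $\sigma$. By Itô's formula and Fatou's lemma, the process started at $z_0$ leaves $\mathcal D$ before time $t$ with probability at most $C_4(1+t)e^{-\theta c_1\sigma^2}$. For large $\sigma$, this is at most $1/4$ for all $t\leqslant t_\sigma:=e^{\theta c_1\sigma^2/2}$.

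\medskip
\noindent\textbf{Conclusion.} Let $f(x,y)=\max(-1,\min(1,y))$. The drift is odd and $\mu$ is unique, so $\mu$ is symmetric and $\mu(f)=0$. Since $f=1$ on $\mathcal D$, we have $P_tf(z_0)\geqslant1/2$ for $t\leqslant t_\sigma$. As $f$ is $1$-Lipschitz, the first point follows.

If $\tau=1/\sigma$, then $\Lambda=O(\sigma^2)$, and $\int|z_0-z'|^2\mu(\dd z')=O(\sigma^2)$ by point 2 of Theorem~\ref{thm:main}. Applying \eqref{eq:Harnackmu} to $P_{t_\sigma-1}f$ gives
\[\frac14\ \leqslant\ |P_{t_\sigma}f(z_0)|^2\ \leqslant\ e^{C_5\sigma^4}e^{-2\gamma(t_\sigma-1)}\,.\]
So $\gamma=O(\sigma^4/t_\sigma)$, and $\CLS(\mu)\geqslant1/(\sigma^2\gamma)$ by \eqref{eq:gamma}. This proves the second point for any $c<\theta c_1/2$.
\end{proof}

\section{Two transient diffusions}\label{sec:transient}

We now show that the existence of an invariant probability measure needs both the restriction on the dimension and some bound on $J_b$. We use the following dichotomy \cite{Bhatt}. For a non-explosive diffusion \eqref{eq:EDS} with smooth drift and invertible $\Sigma$, either every ball is almost surely hit from every starting point, or $|Z_t|\to\infty$ almost surely from every starting point. In the second case the process is called transient, and it has no invariant probability measure.

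\subsection{Dimension three}

The three-dimensional examples of \cite{Cima,CR} are polynomial, so they do not satisfy Assumption~\ref{assu}. Here is one that does.

\begin{prop}\label{prop:d3}
Let $f(s)=s+\frac12\sin s$ and $g(s)=\frac{17}{16}s+\sin s+\frac1{16}\sin2s$. The drift
\[b(z)\ =\ \big(z_2-f(z_1),\ z_3-f(z_1),\ -g(z_1)\big)\]
satisfies Assumption~\ref{assu} and $\Spec$ for some $\rho>0$. For every invertible $\Sigma$, the diffusion is transient.
\end{prop}

\begin{proof}
We have $g'=(f')^2-1/16$. With $a=f'(z_1)\in[1/2,3/2]$, the characteristic polynomial of $J_b(z)$ is $X^3+aX^2+aX+a^2-1/16$. By the Routh--Hurwitz criterion its roots have negative real parts, uniformly in $a$ by compactness.

On the other hand, $b(z)=Bz+e(z)$, where $e$ is bounded and $B$ has characteristic polynomial $X^3+X^2+X+17/16$. This polynomial violates the criterion and has no root on the imaginary axis. So $B^T\ell=s\ell$ for some $\ell\in\mathbb C^3\setminus\{0\}$ and $\mathrm{Re}\,s>0$, and
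\[e^{-st}\ell^TZ_t\ =\ \ell^TZ_0+\int_0^te^{-su}\ell^Te(Z_u)\dd u+\int_0^te^{-su}\ell^T\Sigma\dd W_u\,.\]
The first integral is bounded, and the second is a martingale bounded in $L^2$. If $|\ell^TZ_0|$ is large then, with positive probability, $|\ell^TZ_t|\geqslant1$ for all $t$, and the process avoids a ball around the origin.
\end{proof}

Adding coordinates with drift $-z_i$ shows that the implication $(i)\Rightarrow(ii)$ of Theorem~\ref{thm:equiv} fails in every dimension $d\geqslant3$.

\subsection{A Langevin drift with unbounded Hessian}

The deterministic planar theorem needs no bound on $J_b$. With noise this is no longer so, even for a damped oscillator in a uniformly convex potential.

\begin{prop}\label{prop:unbounded}
Let $U(x)=e^{x^2}$ and $b(x,y)=(y,-U'(x)-y)$. All eigenvalues of $J_b$ have real part $-1/2$, and all orbits of $b$ converge to $0$. With $\Sigma=4I_2$, the diffusion is non-explosive and transient.
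\end{prop}

\begin{proof}
The eigenvalues are $-1/2\pm i\sqrt{U''-1/4}$, with $U''\geqslant2$. The orbits converge by LaSalle's principle for $H=U(x)+y^2/2$. Write $L=L_0+L_1$, with
\[L_0=y\partial_x-U'\partial_y\,,\qquad L_1=-y\partial_y+8(\partial_x^2+\partial_y^2)\,,\]
so that $L_0H=0$. Since $U''=(4x^2+2)U$ and $x^2\leqslant\ln H$, we have $L\ln H\leqslant32\ln H+24$, which rules out explosion.

The noise on the position heats the particle at each collision with the steep potential. To compare this with the friction, we correct a power of the energy, in the spirit of \cite{Hairer}:
\[F\ =\ H^{-1/8}+F_1\,,\qquad F_1\ =\ \frac{H^{-1/8}}4\Big(\frac{yU'}{H^2}-\frac{xy}H\Big)\,.\]
Let $\mathcal S_s$ be the span of the functions $x^iU^jy^kH^{-l}$, with $i,j,k\in\mathbb N$, $l\in\R$ and $j+k/2-l\leqslant s$. As $H\to\infty$, its elements are $O(H^s)$ up to powers of $\ln H$. The operators $\partial_x$ and $y\partial_y$ preserve $\mathcal S_s$, and $\partial_y$ maps it into $\mathcal S_{s-1/2}$. Thus $F_1$, $L_1F_1$ and $\partial_y^2H^{-1/8}$ belong to $\mathcal S_{-5/8}$, and are $o(H^{-1/8})$.

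Using $L_0(yU')=y^2U''-(U')^2$ and $L_0(xy)=y^2-xU'$, then $y^2=2H-2U$, we get as $H\to\infty$
\begin{align*}
8H^{1/8}LF\ &=\ \frac{y^2-8U''}H+\frac{9(U')^2}{H^2}+\frac{2y^2U''-2(U')^2}{H^2}-\frac{2y^2-2xU'}H+o(1)\\
&=\ \frac{2xU'-y^2-4U''}H+\frac{7(U')^2-4UU''}{H^2}+o(1)\,.
\end{align*}
Since $(U')^2\leqslant UU''$ and $U\leqslant H$, the last fraction is at most $3U''/H$. As $2xU'-U''=-2U$, this gives $8H^{1/8}LF\leqslant-2+o(1)$.

So $F>0$ and $LF\leqslant0$ outside some open ball $B$, and $F\to0$ at infinity. By optional stopping, the probability of hitting $B$ from $z\notin B$ is at most $F(z)/\min_{\partial B}F$, which is less than $1$ for large $|z|$.
\end{proof}

\end{document}
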